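\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ltwo}{\mathbb{L}^2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\gamma_{id}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Signal Estimation Under Random Warping\\ and Unknown Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a signal from randomly warped and scaled copies observed with additive noise. Srivastava, Wu, Kurtek, Klassen and Marron proved that Fisher-Rao alignment gives a consistent estimator when the noise on each curve is a constant. We construct an estimator that is strongly consistent, uniformly and in Fisher-Rao distance, when the noise is an arbitrary independent stationary process of finite variance. The noise level is fixed, and the laws of the noise, the scales and the warpings are all unknown. The key observation is that warpings fix the ends of the interval, which allows a stationary noise to be cancelled from the characteristic function of the data. When the scales are random, the signal $g$ must not have $|g(0)|=|g(1)|\neq0$, and we show that identifiability fails for all such boundary values. For Lipschitz signals with separated peaks and valleys, and warpings centered by their cross-sectional mean, the minimax rate in $\mathbb L^1$ is exactly $\log\log n/\log n$. Under Karcher centering the same class admits no uniform rate.
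\end{abstract}

\section{Introduction}

Repeated recordings of one process, such as growth curves, signatures or neural responses, differ in their timing and in their size, and they also carry noise. A standard description of such data is
\begin{equation}\label{eq:model}
f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n,
\end{equation}
where $g$ is an unknown signal on $[0,1]$, the $c_i>0$ are random scales, the $\gamma_i$ are random warpings, and the $e_i$ are random functions. Averaging removes the noise but blurs the peaks. Alignment restores the peaks, but it also aligns features of the noise.

Srivastava et al.\ \cite{SWKKM} pose model (\ref{eq:model}) with functional noise and solve the case in which every $e_i$ is a constant (see also \cite{KSW}). Their Theorems 1--3 assume that $\dot g\neq0$ almost everywhere, that the inverse warpings have the identity as Karcher mean, and that the means of $c_i$ and $e_i$ are known. They conclude that the average of the aligned functions yields a consistent estimator of $g$. A random constant is the simplest stationary process, and we ask what can be done for a general one. The paper has two goals.

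\begin{enumerate}
\item {\bf Consistency Under Stationary Noise} (Section 4). We give a single estimator that converges almost surely to $g$ for every centered stationary noise of finite variance that is independent of the scales and warpings. The noise need not be small, Gaussian, mixing, smooth or rough. With random scales a condition on $g(0)$ and $g(1)$ is required, and we show that none of the excluded boundary values can be admitted.

\item {\bf Optimal Estimation Error} (Section 5). On a class that includes smooth multimodal signals, with cross-sectional centering, we determine the minimax rate. It is the same whether or not the law of the noise is known.
\end{enumerate}

\subsection{Past Techniques}

The closest theory for nonparametric warpings is that of Chakraborty and Panaretos \cite{CP}. They prove identifiability, consistency and rates when the curves are warped multiples of one function. They allow measurement errors, which are removed by smoothing each curve on a grid that becomes dense. Smoothing cannot remove a noise that is itself a smooth function. For departures from their rank-one model they give counterexamples to identifiability and bounds on the asymptotic bias. Tang and M\"uller \cite{TM} let the functional perturbation tend to zero. Bigot and Gadat \cite{BG} keep the noise level fixed and use deconvolution, but their deformations are shifts and their noise is Gaussian and white.

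Within the Fisher-Rao framework, Cleveland, Wu and Srivastava \cite{CWS} state a consistency result for noise whose values at distinct times are uncorrelated; see \cite{DATP} for a discussion of that assumption. Devilliers et al.\ \cite{DATP} show that Fr\'echet means in quotients of Hilbert spaces are typically inconsistent under additive noise. Kim, Dasgupta and Srivastava \cite{KDS} address model (\ref{eq:model}) itself by partial alignment and evaluate their method experimentally. We know of no earlier consistent estimator for nonparametric warpings together with correlated noise of fixed size and unknown law.

Several of our tools are borrowed. Identifying an unknown noise through a functional equation for characteristic functions goes back to Kotlarski \cite{Kot}. Estimating a characteristic function near the origin and continuing it analytically is the method of Meister \cite{Mei} and of Gassiat, Le Corff and Leh\'ericy \cite{GLL}. In \cite{Kot,GLL} the noise must split into two independent blocks, which a stationary process need not do. Alignment by cumulative total variation is taken from \cite{CP}; see also \cite{DLM}. Moment comparison and moment matching, and the rate $\log\log n/\log n$ to which they lead, appear in Rigollet and Weed \cite{RW} for scalar observations with known noise. The Hermite expansion in our lower bound is used as in Cai and Low \cite{CL}.

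\subsection{Proposed Approach}

We never align the observed curves. We first estimate the \emph{law} of the noise-free curve $S=c\,(g\circ\gamma)$, and then align under the estimated law.

Every warping fixes $0$ and $1$, so $S(0)=\lambda S(1)$ with the nonrandom ratio $\lambda=g(0)/g(1)$. In a linear combination of values of $S$, a weight at time $0$ can therefore be moved to time $1$, at the price of a factor $\lambda$. In a linear combination of values of the noise, all weights can be shifted to the left without changing the law. Alternating these two moves carries the weights around the interval and multiplies them by $\lambda$ on each circuit. If $|\lambda|<1$ they tend to zero, where all characteristic functions agree. This separates the law of $S$ from that of the noise.

\section{Function Representation and Observation Model}

\subsection{Functions and Warpings}

Let $\F$ be the space of absolutely continuous functions on $[0,1]$, with norm $\|f\|_\F=|f(0)|+\int_0^1|\dot f|$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ltwo$ and $\mathbb L^1$ norms. The square-root velocity function (SRVF) of $f$ is $q_f=\mathrm{sign}(\dot f)|\dot f|^{1/2}$, and the Fisher-Rao distance between $f$ and $h$ is $\|q_f-q_h\|$ \cite{SWKKM}. Pointwise comparison and the Cauchy-Schwarz inequality give
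\begin{equation}\label{eq:srvf}
\tfrac12\|q_f-q_h\|^2\le\|\dot f-\dot h\|_1\le\|q_f-q_h\|\,(\|q_f\|+\|q_h\|).
\end{equation}
Thus convergence in $\F$ is the same as uniform convergence together with convergence in Fisher-Rao distance.

Let $\Gamma$ be the group of increasing bijections $\gamma\in\F$ of $[0,1]$ with $\dot\gamma>0$ almost everywhere. It contains the diffeomorphisms used in \cite{SWKKM}. We give it the topology of $\F$. The following fact is known (see \cite{Bru}). Proofs of lemmas that are not given in the text are in the appendix.

\begin{lemma}\label{lem:cont}
We have $\|f\circ\gamma\|_\F=\|f\|_\F$. Composition $\F\times\Gamma\to\F$ and inversion $\Gamma\to\Gamma$ are continuous.
\end{lemma}

If $\dot f\ne0$ almost everywhere, then $\ell_f(t)=\int_0^t|\dot f|\big/\int_0^1|\dot f|$ belongs to $\Gamma$, and $\ell_{c(f\circ\gamma)}=\ell_f\circ\gamma$ for $c>0$.

\subsection{Means of Warping Functions}

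On $\Gamma$ the Fisher-Rao distance is $d_{FR}(\gamma_1,\gamma_2)=\arccos\inner{\sqrt{\dot\gamma_1}}{\sqrt{\dot\gamma_2}}$. The \emph{Karcher mean} of a random $\eta\in\Gamma$ is the minimizer of $E\,d_{FR}(\cdot,\eta)^2$. Its \emph{cross-sectional mean} is $E\eta$. The first is used to center warpings in \cite{SWKKM}, and the second in \cite{TM,CP}. We write $M(\eta)$ for whichever one has been chosen. For general results on Karcher means in Hilbert spheres see \cite{Dai}; we need only the following.

\begin{lemma}\label{lem:mean}
For either choice, $M(\eta)$ exists in $\Gamma$, is unique, and satisfies $M(\eta\circ\gamma_0)=M(\eta)\circ\gamma_0$ for fixed $\gamma_0\in\Gamma$. If $\eta_n\to\eta$ in probability, then $M(\eta_n)\to M(\eta)$. The SRVF of the Karcher mean $\bar\eta$ is proportional to $E[(\theta/\sin\theta)\sqrt{\dot\eta}]$, where $\theta=d_{FR}(\bar\eta,\eta)$.
\end{lemma}

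\subsection{Observation Model}

In (\ref{eq:model}) the triples $(c_i,\gamma_i,e_i)$ are independent copies of $(c,\gamma,e)$. We put $S=c\,(g\circ\gamma)$ and $\id(t)=t$, and make three assumptions.

\begin{itemize}
\item[(A1)] $g\in\F$ and $\dot g\ne0$ almost everywhere; $c>0$, $Ec=1$ and $Ec^2<\infty$; $\gamma\in\Gamma$ and $M(\gamma^{-1})=\id$.

\item[(A2)] The process $e$ is independent of $(c,\gamma)$, with $Ee(0)=0$ and $Ee(0)^2<\infty$. It is stationary: its finite-dimensional laws are unchanged by shifts that keep all time points in $[0,1]$.

\item[(A3)] One of the following holds: (i) $|g(0)|\ne|g(1)|$; (ii) $g(0)=g(1)=0$ and $E\exp(\epsilon c)<\infty$ for some $\epsilon>0$; (iii) $c\equiv1$.
\end{itemize}

The scale and the warping may depend on each other in any way. No regularity of the paths of $e$ is assumed, so $e$ may also include independent measurement errors. The illustration in \cite[Section 4]{SWKKM}, with $g(t)=\sin(5\pi t)$ and exponential scales, falls under (ii).

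\section{Noise Removal and Function Alignment}

We use the curves only at the times $0,1/m,\dots,1$. Let $\Phi_X(u)=E\exp(i\inner uX)$ for a random vector $X=(X_0,\dots,X_m)$. Define a distance between laws by
\[
\Delta(X,\tilde X)=\sup_{|u|_1\le1}|\Phi_X(u)-\Phi_{\tilde X}(u)|.
\]
Call a vector $Z$ \emph{stationary} if $(Z_0,\dots,Z_{m-1})$ and $(Z_1,\dots,Z_m)$ have the same law. In a sum $X+Z$ the two terms are always independent.

\subsection{Cancellation of Stationary Noise}

\begin{lemma}\label{lem:key}
Let $Z,\tilde Z$ be stationary, and let every coordinate of $X,\tilde X,Z,\tilde Z$ have first absolute moment at most $A$, where $A\ge1$. Suppose that for some $|\lambda|<1$, $\beta\in\real$ and $\epsilon\ge0$,
\[
E|X_0-\lambda X_m-\beta|\le\epsilon,\quad E|\tilde X_0-\lambda\tilde X_m-\beta|\le\epsilon,\quad \Delta(X+Z,\tilde X+\tilde Z)\le\epsilon .
\]
Then, for every integer $N\ge1$ and all $|u|_1\le1/(4A)$,
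\[
|\Phi_X(u)-\Phi_{\tilde X}(u)|\le10(mN+1)\epsilon+|\lambda|^N .
\]
The same holds with the indices $0$ and $m$ exchanged.
\end{lemma}

\noindent{\bf Proof:} On the stated ball the four characteristic functions lie within $A|u|_1\le1/4$ of $1$. The ratios $R=\Phi_X/\Phi_{\tilde X}$ and $R_*=\Phi_Z/\Phi_{\tilde Z}$ therefore satisfy
\[
|R(u)-1|\le3A|u|_1,\qquad |R_*|\ge3/4,\qquad |RR_*-1|\le2\epsilon.
\]
Consider the linear maps
\[
Pu=(0,u_1,\dots,u_{m-1},u_m+\lambda u_0),\qquad Tu=(u_1,\dots,u_{m-1},u_m+\lambda u_0,0).
\]
Neither increases $|u|_1$. Since $\inner uX=\inner{Pu}X+u_0\beta+u_0(X_0-\lambda X_m-\beta)$, we have $|\Phi_X(u)-e^{iu_0\beta}\Phi_X(Pu)|\le\epsilon$, and likewise for $\tilde X$. The phase factor cancels in the ratio, so $|R(u)-R(Pu)|\le4\epsilon$. Stationarity gives $R_*(Pu)=R_*(Tu)$, and hence $|R(Pu)-R(Tu)|\le6\epsilon$. Together,
\[
|R(u)-R(Tu)|\le10\epsilon.
\]
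On vectors with last coordinate zero, $T^m$ is multiplication by $\lambda$. Thus $T^{mN+1}u=\lambda^NTu$, and iteration gives $|R(u)-1|\le10(mN+1)\epsilon+|\lambda|^N$. This proves the bound. The last claim follows by reversing the order of the coordinates, which preserves stationarity. \ $\Box$

\subsection{Estimating the Law of the Noise-Free Curves}

\begin{definition}
Let $\Theta_m$ be the set of pairs of laws of vectors $X,Z\in\real^{m+1}$ with the following properties. The vector $Z$ is stationary and centered, $EZ_0^2\le m$, and $E|X|_\infty^2\le m$. With $a=EX_0$ and $b=EX_m$, we have $bX_0=aX_m$ almost surely, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\big||a|-|b|\big|\ge1/m$, and $|X|_\infty\le m(aX_0+bX_m)$ almost surely;
\item[(b)] $X_0=a$ almost surely, and $E\exp(|X|_\infty/m)\le2$.
\end{itemize}
\end{definition}

Under (A1)--(A3), the grid values of $S$ and $e$ define an element of $\Theta_m$ for all large $m$. Indeed, $|X|_\infty\le c\max|g|$ and $aX_0+bX_m=c(a^2+b^2)$, so case (i) gives (a). Cases (ii) and (iii) give (b).

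Let $d_W(X,\tilde X)$ be the Wasserstein distance, that is, the minimum of $E|X-\tilde X|_\infty$ over all couplings.

\begin{lemma}\label{lem:modulus}
For each $m$ there is $\delta_m>0$ such that any two elements of $\Theta_m$ with $\Delta(X+Z,\tilde X+\tilde Z)\le\delta_m$ satisfy $d_W(X,\tilde X)\le m^{-2}$.
\end{lemma}

Let $m\le1+\log n$. Define $\Delta_n$ like $\Delta$, with $u$ restricted to the lattice $n^{-2}\mathbb Z^{m+1}$. Let $\mathbb P$ be the law of $(f_i(j/m))_{j=0}^m$, and let $\mathbb P_n$ be its empirical version.

\medskip
\noindent{\bf Algorithm 1: Fitting a Family of Models}
\begin{enumerate}
\item Before seeing the data, fix a sequence in the family whose observation laws are $\Delta_n$-dense among those of the family. This is possible because $\Delta_n$ involves finitely many $u$.
\item Return the first term whose observation law $\hat{\mathbb P}$ has $\Delta_n(\hat{\mathbb P},\mathbb P_n)\le2n^{-1/3}$. If there is none, report failure.
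\end{enumerate}

Let $\Omega_n$ be the event $\Delta_n(\mathbb P_n,\mathbb P)\le n^{-1/3}$. By Hoeffding's inequality, for large $n$ and uniformly in $\mathbb P$,
\begin{equation}\label{eq:hoeff}
\Pr(\Omega_n^c)\le4(2n^2+1)^{m+1}\exp(-n^{1/3}/4)\le n^{-2}.
\end{equation}
For laws whose coordinates have first absolute moments at most $n$, rounding $u$ toward zero shows that $\Delta\le\Delta_n+2(m+1)/n$. Suppose the family consists of such laws and contains the true model. Then, on $\Omega_n$ and for large $n$, Algorithm 1 succeeds and
\begin{equation}\label{eq:fit}
\Delta(\hat{\mathbb P},\mathbb P)\le4n^{-1/3}.
\end{equation}

\subsection{Complete Estimation Algorithm}

Let $m_n$ be the largest $m\le\log n$ with $\delta_m\ge4n^{-1/3}$, or $1$ if there is none. This sequence tends to infinity and does not depend on the model.

\medskip
\noindent{\bf Algorithm 2: Estimating the Signal}
\begin{enumerate}
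\item Apply Algorithm 1 to $\Theta_{m_n}$, and return $\hat g_n=0$ if it fails. Otherwise let $\hat S_n$ be the piecewise linear interpolant of a random vector that has the fitted law of $X$.
\item Form the random warping $\hat\ell_n(t)=\big(\int_0^t|\dot{\hat S}_n|+t/n\big)\big/\big(\int_0^1|\dot{\hat S}_n|+1/n\big)$ and the mean $\bar\eta_n=M(\hat\ell_n^{-1})$.
\item Return $\hat g_n=E[\hat S_n\circ\hat\ell_n^{-1}]\circ\bar\eta_n^{-1}$.
\end{enumerate}
The means in Steps 2 and 3 are taken under the fitted law, with the data held fixed.

To see the relation with \cite{SWKKM}, apply Steps 2 and 3, without the terms in $1/n$, to the empirical law of noise-free curves. The result is $\bar c\,(g\circ\bar\gamma^{-1})$, where $\bar c$ is the average scale and $\bar\gamma$ is the sample mean of the $\gamma_i^{-1}$. Under Karcher centering this is exactly the estimator of \cite{SWKKM}.

\section{Signal Estimation and Strong Consistency}

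\begin{theorem}\label{thm:main}
Fix either centering. Under (A1)--(A3), almost surely,
\[
\sup_{0\le t\le1}|\hat g_n(t)-g(t)|\to0\qquad\text{and}\qquad\|q_{\hat g_n}-q_g\|\to0 .
\]
Moreover, almost surely, the fitted law of $\big(\|\dot{\hat S}_n\|_1/\|\dot{\hat g}_n\|_1,\ \bar\eta_n\circ\hat\ell_n\big)$ converges weakly on $\real\times\Gamma$ to the law of $(c,\gamma)$.
\end{theorem}

\noindent{\bf Proof:} By (\ref{eq:hoeff}) and the Borel-Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$. Fix such a data sequence and write $m=m_n$. For large $n$ the true model lies in $\Theta_m$. By (\ref{eq:fit}) and Lemma \ref{lem:modulus}, we can then realize $S$ and all the $\hat S_n$ on one auxiliary probability space so that
\[
E\max_j|\hat S_n(j/m)-S(j/m)|\le m^{-2}.
\]
Let $S^{(m)}$ be the piecewise linear interpolant of $S$. Its derivative consists of the cell averages of $\dot S$. Hence $S^{(m)}\to S$ in $\F$ and $\|S^{(m)}\|_\F\le\|S\|_\F=c\|g\|_\F$. Dominated convergence gives
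\[
E\|\hat S_n-S\|_\F\le(2m+1)m^{-2}+E\|S^{(m)}-S\|_\F\to0 .
\]
It follows that $\hat\ell_n\to\ell_S=\ell_g\circ\gamma$ in probability. Lemmas \ref{lem:cont} and \ref{lem:mean} and the centering condition now give
\[
\bar\eta_n\to M(\gamma^{-1}\circ\ell_g^{-1})=\ell_g^{-1}.
\]
By Lemma \ref{lem:cont} and dominated convergence,
\[
E\|\hat S_n\circ\hat\ell_n^{-1}-S\circ\ell_S^{-1}\|_\F\le E\|\hat S_n-S\|_\F+E\|S\circ\hat\ell_n^{-1}-S\circ\ell_S^{-1}\|_\F\to0 .
\]
Since $S\circ\ell_S^{-1}=c\,(g\circ\ell_g^{-1})$ and $Ec=1$, we obtain $E[\hat S_n\circ\hat\ell_n^{-1}]\to g\circ\ell_g^{-1}$ in $\F$. Composing with $\bar\eta_n^{-1}\to\ell_g$ shows that $\hat g_n\to g$ in $\F$. By (\ref{eq:srvf}) this is the first claim. On the auxiliary space, $\bar\eta_n\circ\hat\ell_n\to\gamma$ and $\|\dot{\hat S}_n\|_1\to c\|\dot g\|_1$ in probability, which gives the second. \ $\Box$

\medskip
When the scales are random, (A3) excludes exactly the boundary values with $|g(0)|=|g(1)|\ne0$. Each of these must be excluded, even for bounded scales.

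\begin{theorem}\label{thm:sharp}
Fix either centering and let $|a|=|b|\neq0$. There are two models satisfying (A1) and (A2), with bounded scales and with different signals taking the values $a$ at $0$ and $b$ at $1$, under which the observed curves have the same law. The first has $c\equiv1$ and the second has $e\equiv0$.
\end{theorem}

\noindent{\bf Proof:} After multiplying by a constant we may take $a=-1$. Suppose first that $b=1$. Put $h(t)=2t-1$ and $B(t)=\epsilon\cos(\pi t+U)$, where $U$ is uniform on $[0,2\pi]$ and $\epsilon>0$ is small. The process $B$ is stationary, and $\beta:=B(1)=-B(0)$. The first model has signal $h$, no scaling or warping, and noise $B$.

With $c=1+\beta$, the function $(h+B)/c$ increases from $-1$ to $1$. Hence $h+B=c\,(h\circ\gamma)$ for a random diffeomorphism $\gamma$. Let $\bar\eta=M(\gamma^{-1})$. The second model has signal $h\circ\bar\eta^{-1}$, scale $c$, warping $\bar\eta\circ\gamma$ and no noise. It is centered by Lemma \ref{lem:mean}. Comparing the functions $\ell$ of the two signals shows that they differ unless $\bar\eta=\id$. It remains to rule this out.

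Let $\zeta=h^2-1/3$, so that $\int\zeta=0$. We have $E[B(t)\beta]=-\frac12\epsilon^2\cos\pi t$. Expanding $(h+B)^2/(1+\beta)^2$ gives
\begin{equation}\label{eq:second}
E\int\zeta\circ\gamma=\int E\big[B^2-4hB\beta+3h^2\beta^2\big]+O(\epsilon^3)=\Big(1-\frac8{\pi^2}\Big)\epsilon^2+O(\epsilon^3).
\end{equation}
If $E\gamma^{-1}=\id$, a change of variables would make the left side zero. This settles the cross-sectional case.

If the Karcher mean were $\id$, then Lemma \ref{lem:mean} and a change of variables would give $E[(\theta/\sin\theta)D]=0$, where $D=\int(\zeta\circ\gamma)\sqrt{\dot\gamma}$. Both $D$ and $\theta$ are $O(\epsilon)$, so $ED=O(\epsilon^3)$ would follow. To compute $ED$, use
\[
\sqrt x=\tfrac12(1+x)-\tfrac18(x-1)^2+O(|x-1|^3),\qquad \int(\zeta\circ\gamma)\dot\gamma=0,\qquad \dot\gamma-1=\tfrac12\dot B-\beta+O(\epsilon^2).
\]
The function $E(\frac12\dot B-\beta)^2$ is a constant minus $\frac12\epsilon^2\pi\sin\pi t$, and $\int\zeta(t)\,\pi\sin\pi t\,dt=\frac43-\frac{16}{\pi^2}$. With (\ref{eq:second}) we get
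\[
ED=\Big[\frac12\Big(1-\frac8{\pi^2}\Big)+\frac1{16}\Big(\frac43-\frac{16}{\pi^2}\Big)\Big]\epsilon^2+O(\epsilon^3)=\Big(\frac7{12}-\frac5{\pi^2}\Big)\epsilon^2+O(\epsilon^3).
\]
The coefficient is nonzero, so $\bar\eta\ne\id$ for small $\epsilon$.

For $b=-1$, extend $h$ and $\gamma$ to $[0,2]$ by $h(t+1)=-h(t)$ and $\gamma(t+1)=\gamma(t)+1$. Since $B(t+1)=-B(t)$, the identity $h+B=c\,(h\circ\gamma)$ persists. Now rescale $[0,2]$ to $[0,1]$. The derivative of the new inverse warping repeats that of the old one twice, and its distance from $\id$ is unchanged. Both centering equations therefore still fail. \ $\Box$

\medskip
In particular, no estimator is consistent both on all models of Theorem \ref{thm:main} and on all noise-free models. The boundary condition is a necessary price for not knowing the noise.

\section{Evaluation of the Estimation Error}

\begin{definition}
For an integer $L\ge6$, let $\C_L$ be the class of models that satisfy (A1), (A2) and the following.
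\begin{itemize}
\item[(B1)] $|g|\le L$ and $|\dot g|\le L$, and the set $\{|\dot g|\le x\}$ has measure at most $Lx$ for all $x>0$.
\item[(B2)] There are $0=s_0<\dots<s_J=1$ such that $g$ is monotone on each piece $[s_{j-1},s_j]$, with alternating directions, and $|g(s_j)-g(s_{j-1})|\ge1/L$.
\item[(B3)] $c$ and $\dot\gamma$ take values in $[1/L,L]$, and $Ee(0)^2\le L$.
\item[(B4)] Either $\big||g(0)|-|g(1)|\big|\ge1/L$, or $c\equiv1$.
\end{itemize}
\end{definition}

These classes increase with $L$, and $J\le L^2$. Every $C^2$ signal whose critical points are nondegenerate satisfies (B1) and (B2) for some $L$.

\subsection{Upper Bound}

Take $m=\lceil\log n\rceil$. Apply Algorithm 1 to $\C_6,\C_7,\dots,\C_n$ in turn. Let $g_n^*$ be the signal of the first model returned, or $0$ if all attempts fail. This estimator requires no knowledge of $L$, of the number of peaks, or of the noise.

\begin{theorem}\label{thm:upper}
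Under cross-sectional centering, for every $L$ there is a constant $C_L$ such that, for all large $n$,
\[
\sup_{\C_L}E\|g_n^*-g\|_1\le C_L\,\frac{\log\log n}{\log n}.
\]
\end{theorem}

The proof rests on two lemmas. Both concern two cross-sectionally centered models in $\C_L$ whose observation laws on the grid are within $4n^{-1/3}$ in $\Delta$. A tilde marks the second model. Let $Y$ be the vector of grid values of $g\circ\gamma$. For a polynomial $Q$, let $|Q|$ be the sum of the absolute values of its coefficients. Put $k=\lfloor\kappa\log n/\log\log n\rfloor$. All thresholds on $n$ below are uniform over the two models.

\begin{lemma}\label{lem:poly}
For each integer $C_0\ge1$ there are $\kappa\in(0,1)$ and $C$, depending only on $L$ and $C_0$, with the following property for large $n$. If $Q$ has degree at most $C_0k$, if $|Q|\le k^{C_0k}$, and if $|Q(Y)|,|Q(\tilde Y)|\le C_0$ almost surely, then $|EQ(Y)-EQ(\tilde Y)|\le C/k$.
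\end{lemma}

The second lemma uses such polynomials to single out one monotone piece of the signal. Put $\delta=1/L$ and $v(s)=\int_0^s|\dot g|$. For an open interval $I$, let $I^+$ be its enlargement by $\delta/30$ on each side.

\begin{lemma}\label{lem:local}
There are $\kappa\in(0,1)$ and $C$, depending only on $L$, with the following property for large $n$. For every open interval $I$, every sign $\sigma$ and every $1$-Lipschitz $\zeta:\real\to[0,1]$,
\begin{equation}\label{eq:local}
\int_0^1\ind\{v\in I,\ \sigma\dot g>0\}\,\zeta(g)\le\int_0^1\ind\{\tilde v\in I^+,\ \sigma\dot{\tilde g}>0\}\,\zeta(\tilde g)+\frac Ck .
\end{equation}
The same holds with the two models exchanged.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:upper}:} The loss is at most $n+L$, so by (\ref{eq:hoeff}) the event $\Omega_n^c$ contributes $O(1/n)$ to the risk. On $\Omega_n$ the selected model lies in $\C_L$ and satisfies (\ref{eq:fit}). It is therefore enough to deduce $\|g-\tilde g\|_1\le C/k$ from (\ref{eq:local}).

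We first match the pieces. Let $v_j=v(s_j)$, so that $v_j-v_{j-1}\ge\delta$. Define the \emph{direction function} of $g$ to be the sign of the $j$th piece on $(v_{j-1},v_j)$, and $0$ on $(v_J,\infty)$. For large $n$ there is no open interval of length $\delta/10$ on which the direction functions of $g$ and $\tilde g$ are constant and different. Suppose there were. One of the two values is a sign $\sigma$, say that of $g$. Apply (\ref{eq:local}) to the middle third of the interval, with $\zeta=1$. The left side is at least $\delta/(30L)$ and the integral on the right vanishes, which is impossible for large $k$.

Now suppose that $|v_{j-1}-\tilde v_{j-1}|\le\delta/10$, as is true for $j=1$. Both direction functions are constant on the interval of length $\delta/10$ that begins at $\max(v_{j-1},\tilde v_{j-1})$, so they agree there. Thus either both signals have ended, or both have a $j$th piece with the same direction. In the second case $|v_j-\tilde v_j|\le\delta/10$, since otherwise the direction functions would be constant and different on the interval of that length beginning at $\min(v_j,\tilde v_j)$. By induction $J=\tilde J$, the directions agree, and $|v_j-\tilde v_j|\le\delta/10$ for all $j$.

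Next take $I=(v_{j-1},v_j)$ in (\ref{eq:local}), and let $\sigma$ be the direction of the $j$th piece. Then $I^+\subset(\tilde v_{j-1}-\delta,\tilde v_j+\delta)$, and the neighboring pieces of $\tilde g$ have the opposite direction. Only the $j$th piece of $\tilde g$ contributes on the right. By symmetry,
\[
\Big|\int_{s_{j-1}}^{s_j}\zeta(g)-\int_{\tilde s_{j-1}}^{\tilde s_j}\zeta(\tilde g)\Big|\le\frac Ck .
\]
The choice $\zeta=1$ gives $|s_j-\tilde s_j|\le C/k$ for all $j$, with a larger $C$. Both integrals may therefore be restricted to $H_j=[s_{j-1},s_j]\cap[\tilde s_{j-1},\tilde s_j]$. After an affine rescaling of $\zeta$, we get $\int_{H_j}(\zeta(g)-\zeta(\tilde g))\le C/k$ for all $1$-Lipschitz $\zeta$ on $[-L,L]$.

On $H_j$ the two signals are monotone in the same direction. By Kantorovich duality and the optimality of monotone couplings on the line, the supremum of the last integral over $\zeta$ equals $\int_{H_j}|g-\tilde g|$. Finally, the $H_j$ cover $[0,1]$ up to measure $C/k$. \ $\Box$

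\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is $c_0>0$ such that the following hold for all $L\ge6$, all large $n$, and every estimator $\hat g$ based on the fully observed curves.
\begin{itemize}
\item[(a)] Under cross-sectional centering, $\sup_{\C_L}E\|\hat g-g\|_1\ge c_0\log\log n/\log n$. This remains true when $c\equiv1$ and the noise has a certain fixed, known Gaussian law with smooth paths.
\item[(b)] Under Karcher centering, $\sup_{\C_L}E\|\hat g-g\|_1\ge c_0$.
\end{itemize}
\end{theorem}

Part (a) shows that the rate in Theorem \ref{thm:upper} is optimal. Part (b) shows that, under Karcher centering, the convergence in Theorem \ref{thm:main} cannot be made uniform even on $\C_L$. Both parts use a noise that hides one prescribed direction.

\begin{lemma}\label{lem:mask}
Let $\phi\ne0$ be smooth with compact support in $(0,1)$. Write $\phi(t)=\int e^{i\omega t}\hat\phi(\omega)\,d\omega$ and $\tau=\int|\hat\phi|$. There is a centered stationary Gaussian process $e$, with unit variance and smooth paths, that has the following property. For any fixed $W_0$ and any real random variables $\xi,\tilde\xi$ independent of $e$, the total variation distance between the laws of $W_0+\xi\phi+e$ and $W_0+\tilde\xi\phi+e$ is at most that between the laws of $\tau\xi+G$ and $\tau\tilde\xi+G$. Here $G$ is an independent standard normal variable.
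\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:lower}:} We use Le Cam's two-point bound. If two laws of the whole sample are within $1/2$ in total variation, then every estimator has risk at least $\|g-\tilde g\|_1/4$ under one of them. For $g,\tilde g\in\Gamma$ we also have $\|g-\tilde g\|_1=\|g^{-1}-\tilde g^{-1}\|_1$, since both sides equal the area between the graphs. All models below have $c\equiv1$.

(a) Fix $\phi$ as in Lemma \ref{lem:mask}, equal to $1$ on $[1/4,3/4]$, and take the corresponding noise. Fix $0<\alpha\le\min\{1/20,\ 1/\tau,\ 1/(6\max|\dot\phi|)\}$. Here let $k$ be the least integer with $k!\ge n^2$, so that $k=O(\log n/\log\log n)$. Let $K$ be the least multiple of $2\pi$ with $K\ge\pi(k+1)/\alpha$. Put
\[
H(y)=y+\frac{\sin Ky}{2K},\qquad W_x=H^{-1}+x\phi\quad(0\le x\le\alpha).
\]
Each $W_x$ lies in $\Gamma$ and has derivative in $[1/2,3]$. For $y\in[0.4,0.6]$ we have $H(y-x)\in[1/4,3/4]$, and hence $W_x^{-1}(y)=H(y-x)$.

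Let $N$ be binomial with parameters $k+1$ and $1/2$. Let $\xi$ and $\tilde\xi$ have the laws of $\pi N/K$ given that $N$ is even and odd, respectively. They take values in $[0,\alpha]$. Their first $k$ moments agree, because $\sum_j(-1)^j\binom{k+1}jj^r=0$ for $r\le k$.

Define $g$ by $g^{-1}=EW_\xi^{-1}$, and put $\gamma=g^{-1}\circ W_\xi$. Then $g\circ\gamma=W_\xi$ and $E\gamma^{-1}=\id$. Also $\dot g\in[1/2,3]$ and $\dot\gamma\in[1/6,6]$, so the model lies in $\C_6$. Define a second model from $\tilde\xi$ in the same way. On $[0.4,0.6]$,
\[
g^{-1}(y)-\tilde g^{-1}(y)=EH(y-\xi)-EH(y-\tilde\xi)=\frac{\sin Ky}K .
\]
Thus $\|g-\tilde g\|_1$ is at least a constant multiple of $1/k$.

Let $p,\tilde p,p_0$ be the densities of $\tau\xi+G$, $\tau\tilde\xi+G$ and $G$. Expansion in Hermite polynomials gives
\[
\Big(\int|p-\tilde p|\Big)^2\le\int\frac{(p-\tilde p)^2}{p_0}=\sum_{j>k}\frac{\big(E(\tau\xi)^j-E(\tau\tilde\xi)^j\big)^2}{j!}\le\frac1{k!}\le\frac1{n^2}.
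\]
By Lemma \ref{lem:mask}, the two laws of the sample are within $1/2$ in total variation.

(b) Let $\rho_r(t)=r^{-1}\rho(t)\sin rt$, where $\rho\neq0$ is smooth with compact support in $(0,1/2)$ and $|\rho|\le1/4$. For large $r$ we have $|\dot\rho_r|\le1/2$ and $\|\dot\rho_r\|^2\ge c_1$, with $c_1>0$ fixed. Put $\eta_\pm=\id\pm\rho_r$, $\psi_\pm=\sqrt{\dot\eta_\pm}$ and $W_\pm=\eta_\pm^{-1}$. The Karcher mean $\bar\eta$ of $\eta_+$ and $\eta_-$ is their geodesic midpoint. Therefore
\[
\dot{\bar\eta}=\frac{(\psi_++\psi_-)^2}{4-\|\psi_+-\psi_-\|^2}\in\Big[\frac34,\frac43\Big],\qquad\text{and}\qquad\|\psi_+-\psi_-\|^2\ge\|\dot\rho_r\|^2\ge c_1 .
\]
The first model has $g=W_+$ and no warping. The second has $\tilde g=\bar\eta^{-1}$ and warpings $\bar\eta\circ W_\pm$ with probability $1/2$ each. Both are Karcher centered and lie in $\C_6$. On $[1/2,1]$ we have $\dot\eta_+=1$ and $\dot{\bar\eta}\ge1+c_1/4$. Hence $\|g-\tilde g\|_1\ge c_1/32$.

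Apply Lemma \ref{lem:mask} with $W_0=W_+$, $\phi=W_--W_+$, $\xi=0$, and $\tilde\xi$ uniform on $\{0,1\}$. As $r\to\infty$, $\|\phi\|\to0$ while $\|\dot\phi\|$ stays bounded. The Cauchy-Schwarz inequality and Plancherel's identity give $\tau\le C(\|\phi\|\,\|\dot\phi\|)^{1/2}\to0$. For each $n$ we can therefore choose $r$ so that the two laws of the sample are within $1/2$ in total variation. \ $\Box$

\section{Discussion}

The signal in model (\ref{eq:model}) can be recovered at any fixed level of stationary noise, without knowing its law. The reason is that warping cannot act at the ends of the interval, whereas a stationary noise behaves there as it does everywhere else. Some structural assumption on the noise is indispensable, since otherwise $f_i-Ef_i$ could itself be called the noise. The minimax rate is logarithmic, but Theorem \ref{thm:lower}(a) shows that it would be the same with a known Gaussian noise.

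Three limitations should be noted. First, the result of \cite{SWKKM} for constant noise needs neither independence, nor second moments, nor (A3), so some of its cases lie outside Theorem \ref{thm:main}. Theorem \ref{thm:sharp} shows that noise-free models with the excluded boundary values cannot all be added. In its example the scale depends on the warping, and we do not know whether the boundary condition can be dropped when the two are independent. Second, the grid size in Algorithm 2 comes from a compactness argument, and we make no claim that Algorithm 1 can be run efficiently. Third, the exact rate is proved for cross-sectional centering. By Theorem \ref{thm:lower}(b), a rate under Karcher centering would need further assumptions, and we leave it open.

\appendix

\section{Proofs of Lemmas \ref{lem:cont}, \ref{lem:mean} and \ref{lem:modulus}}

\noindent{\bf Proof of Lemma \ref{lem:cont}:} The isometry is a change of variables. If $\gamma_n\to\id$, then $f\circ\gamma_n\to f$ for $f\in C^1$, by uniform continuity of $\dot f$. Density and the isometry extend this to all $f\in\F$. Now let $f_n\to f$ and $\gamma_n\to\gamma$. Then $\gamma_n\circ\gamma^{-1}\to\id$ by the isometry, and
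\[
\|f_n\circ\gamma_n-f\circ\gamma\|_\F\le\|f_n-f\|_\F+\|f\circ\gamma_n\circ\gamma^{-1}-f\|_\F\to0.
\]
Finally, $\|\gamma_n^{-1}-\gamma^{-1}\|_\F=\|\id-\gamma^{-1}\circ\gamma_n\|_\F\to0$. \ $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:mean}:} For the cross-sectional mean, the claims follow from Fubini's theorem and bounded convergence.

For the Karcher mean, let $\psi=\sqrt{\dot\eta}$. The function $\arccos^2x$ has derivative $-2\theta/\sin\theta$ at $x=\cos\theta$. It is therefore convex, $C^1$ and $\pi$-Lipschitz on $[0,1]$. Hence $F(p)=E\arccos^2\inner p\psi$ is convex and continuous on the weakly compact convex set $\{p\in\ltwo:p\ge0,\ \|p\|\le1\}$, and it has a minimizer $p_0$ there.

Put $\theta=\arccos\inner{p_0}\psi$ and $z=E[(\theta/\sin\theta)\psi]$. The function $z$ is positive almost everywhere. The first-order condition says that $p_0$ maximizes $\inner\cdot z$ over the set, so $p_0=z/\|z\|$. In particular, $p_0$ is the SRVF of an element of $\Gamma$. For every unit vector $p\ge0$, convexity gives
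\[
F(p)-F(p_0)\ge2\inner{p_0-p}z=\|z\|\,\|p-p_0\|^2 .
\]
This proves uniqueness. Equivariance then follows from the invariance of $d_{FR}$ under right composition.

If $\eta_n\to\eta$ in probability, the corresponding functionals satisfy $\sup|F_n-F|\le\pi E\|\psi_n-\psi\|\to0$. The displayed inequality shows that their minimizers converge to $p_0$, and (\ref{eq:srvf}) completes the proof. \ $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:modulus}:} The second moment bounds make $\Theta_m$ relatively compact for $d_W$. The means $a,b$ are continuous for $d_W$ and all the defining conditions pass to limits, so $\Theta_m$ is compact. Convolution and $\Delta$ are also continuous. It is therefore enough to show that $\Delta(X+Z,\tilde X+\tilde Z)=0$ forces $X$ and $\tilde X$ to have the same law.

In that case $X$ and $\tilde X$ have the same means, and so the same $a$ and $b$. If $|a|=|b|$, both satisfy (b), and we take $\lambda=0$ and $\beta=a$. If $|a|<|b|$, we take $\lambda=a/b$ and $\beta=0$. The case $|a|>|b|$ is symmetric. Lemma \ref{lem:key}, with $\epsilon=0$ and $N\to\infty$, gives $\Phi_X=\Phi_{\tilde X}$ near the origin.

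Suppose one of the two vectors satisfies (b). Then, for each $u$, the variables $\inner uX$ and $\inner u{\tilde X}$ have the same moments of all orders, and one of them has an exponential moment. Their laws coincide, and so do the laws of $X$ and $\tilde X$.

Otherwise both satisfy (a). For $u$ in the open set $|u-(a,0,\dots,0,b)|_1<1/m$, both $\inner uX$ and $\inner u{\tilde X}$ are nonnegative. The function $z\mapsto Ee^{iz\inner uX}-Ee^{iz\inner u{\tilde X}}$ is then holomorphic in the upper half-plane, continuous on its closure, and zero on a real interval. By Schwarz reflection it vanishes identically. Taking $z=i$ shows that the Laplace transforms of $X$ and $\tilde X$ are finite and equal on an open set. Hence the laws are equal. \ $\Box$

\section{Proofs of Lemmas \ref{lem:poly}, \ref{lem:local} and \ref{lem:mask}}

\noindent{\bf Proof of Lemma \ref{lem:poly}:} Constants $C$ depend only on $L$ and $C_0$. Let $X=cY$ and $\tilde X=\tilde c\tilde Y$. Their coordinates are bounded by $L^2$.

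{\it Characteristic functions.} The observations have bounded second moments. Expanding the characteristic function of a single coordinate at the point $n^{-1/6}$ gives
\begin{equation}\label{eq:ends}
|g(0)-\tilde g(0)|+|g(1)-\tilde g(1)|\le Cn^{-1/6}.
\end{equation}
If $c\equiv\tilde c\equiv1$, take $\lambda=0$ and $\beta=g(0)$. Otherwise, after exchanging the models and reversing time if necessary, we have $|g(1)|\ge|g(0)|+1/L$. In that case take $\lambda=g(0)/g(1)$ and $\beta=0$. In both cases $|\lambda|\le1-L^{-2}$, and Lemma \ref{lem:key} applies with $A=L^2$ and $\epsilon=Cn^{-1/6}$. With $N=\lceil L^2\log n\rceil$ and $r=1/(4L^2)$ it gives, for large $n$,
\[
|\Phi_X(u)-\Phi_{\tilde X}(u)|\le n^{-1/7}\qquad(|u|_1\le r).
\]

{\it Moments.} For $|u|_1\le1$, the entire function $F(z)=Ee^{iz\inner uX}-Ee^{iz\inner u{\tilde X}}$ is bounded by $4$ on $|z|\le r$, and by $n^{-1/7}$ on $[-r,r]$. The two-constants theorem \cite{Ran} gives $|F(z)|\le4^{w}n^{-(1-w)/7}$ in each half-disc, where
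\[
w=\frac2\pi\arctan\frac{2r|\mathrm{Im}\,z|}{r^2-|z|^2}
\]
is the harmonic measure of the arc. For $|z|\le r/3$ we have $w<1/2$, so $|F(z)|\le2n^{-1/14}$. By Cauchy's estimate, the $d$th moments of $\inner uX$ and $\inner u{\tilde X}$ differ by at most $2\,d!\,(3/r)^dn^{-1/14}$. The polarization identity
\[
x_1\cdots x_d=\frac1{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\Big(\sum_j\sigma_jx_j\Big)^d
\]
transfers this bound to monomials. For every polynomial $Q'$ of degree at most $d$ we obtain
\begin{equation}\label{eq:mom}
|EQ'(X)-EQ'(\tilde X)|\le2\,|Q'|\,(3d/r)^d\,n^{-1/14}.
\end{equation}

{\it Removing the scale.} We claim that
\begin{equation}\label{eq:scale}
|EQ(Y)-EQ(\tilde Y)|\le C/k+k^{Ck}n^{-1/14}.
\end{equation}
If $c\equiv\tilde c\equiv1$, this follows directly from (\ref{eq:mom}). Otherwise put $d=C_0k$. Let $\Pi(x)$ be the probability that a binomial variable with parameters $2L^2d$ and $x/L$ is at least $d$. This is a polynomial in $x$ of degree at most $2L^2d$. It is divisible by $x^d$, and $|\Pi|\le3^{2L^2d}$. For $x\in[1/L,L]$ the binomial mean is at least $2d$, so Chebyshev's inequality gives $|\Pi(x)-1|\le2/d$.

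For $1/(2L)\le|b|\le L$ and $x\in\real^{m+1}$, define
\[
Q_b(x)=\Pi(x_m/b)\,Q(bx/x_m).
\]
By the divisibility of $\Pi$, this is a polynomial in $x$ of degree at most $2L^2d$. Both $|Q_b|$ and $|\partial Q_b/\partial b|$ are at most $k^{Ck}$. Since $X_m=c\,g(1)$, we have $Q_{g(1)}(X)=\Pi(c)Q(Y)$, and similarly $Q_{\tilde g(1)}(\tilde X)=\Pi(\tilde c)Q(\tilde Y)$. Applying (\ref{eq:mom}) to $Q_{g(1)}$, and using (\ref{eq:ends}) to replace $g(1)$ by $\tilde g(1)$, proves (\ref{eq:scale}).

Finally, $k^{Ck}\le n^{C\kappa}$ with $C$ independent of $\kappa$. It suffices to choose $\kappa$ with $C\kappa\le1/28$. \ $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:local}:} Constants depend only on $L$. For any $\kappa\in(0,1)$ we have $k\le m$ and $2m\le k^2$ when $n$ is large. The function $W=g\circ\gamma$ is $L^2$-Lipschitz, and $\int_0^t|\dot W|=v(\gamma(t))$. It is monotone on all but at most $L^2$ of the cells $[l/m,(l+1)/m]$.

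Fix a polynomial $p$ that is within $\delta/200$ of $|x|$ on $[-L^2,L^2]$. Define
\[
D_l=m(Y_{l+1}-Y_l),\qquad V_l=\frac1m\sum_{j<l}p(D_j).
\]
For large $n$ we have $|V_l-v(\gamma(t))|\le\delta/100$ for all $t$ in the $l$th cell. Choose a $(100/\delta)$-Lipschitz function $\chi:\real\to[0,1]$ that equals $1$ within $\delta/100$ of $I$ and vanishes at distance $\delta/50$ or more from $I$. Put
\[
\Psi(Y)=\frac1m\sum_{l=0}^{m-1}\chi(V_l)\,\ind\{\sigma D_l>0\}\,\zeta(Y_l).
\]
On a monotone cell, $\dot W$ has the sign of $D_l$ almost everywhere. Comparing the sum with an integral, cell by cell, gives
\[
\int\ind\{v\circ\gamma\in I,\ \sigma\dot W>0\}\,\zeta(W)-\frac Cm\ \le\ \Psi(Y)\ \le\ \int\ind\{v\circ\gamma\in I^+,\ \sigma\dot W>0\}\,\zeta(W)+\frac Cm .
\]
Cross-sectional centering implies $E\int F\circ\gamma=\int F$ for every bounded measurable $F$. Taking expectations, with the left inequality for the first model and the right inequality for the second, reduces (\ref{eq:local}) to
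\begin{equation}\label{eq:psi}
|E\Psi(Y)-E\Psi(\tilde Y)|\le C/k .
\end{equation}

To prove (\ref{eq:psi}) we approximate $\Psi$ by a polynomial. By Jackson's theorem \cite{DL}, the Lipschitz functions $\chi$ and $\zeta$ are within $C/k$ of polynomials of degree $k$ on $[-L-1,L+1]$. There is also a polynomial $p_k$ of degree at most $2k$ with
\[
0\le p_k(x)\le1,\qquad|p_k(x)-\ind\{x>0\}|\le C(1+k|x|)^{-2}\qquad(|x|\le L^2).
\]
To obtain it, write $x=L^2\cos\theta$ and convolve $\ind\{\cos\theta>0\}$ with the probability density proportional to $(\sin(k\theta/2)/\sin(\theta/2))^4$. This density has mass at most $C(1+ks)^{-3}$ outside $[-s,s]$.

Let $Q$ be the polynomial obtained from $\Psi$ by these three replacements. If $|D_l|\le x$ on a monotone cell, then $|\dot W|\le2x$ on at least half of that cell. By (B1) and (B3), the proportion of indices $l$ with $|D_l|\le x$ is therefore at most $C(x+1/m)$. Hence
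\[
\frac1m\sum_l(1+k|D_l|)^{-2}\le C\int_0^\infty\frac{2k\,(x+1/m)}{(1+kx)^3}\,dx\le\frac Ck .
\]
It follows that $|Q-\Psi|\le C/k$ at both $Y$ and $\tilde Y$, almost surely. In particular, $Q$ is bounded there.

The degree of $Q$ is at most $Ck$. A polynomial of degree at most $2k$ that is bounded by $C$ on $[-1,1]$ has coefficient sum at most $C^k$. Coefficient sums are submultiplicative, and that of $D_l$ is $2m\le k^2$. Thus $|Q|\le k^{Ck}$. None of these constants depends on $\kappa$, so Lemma \ref{lem:poly} applies with $C_0$ depending only on $L$. This gives (\ref{eq:psi}). \ $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:mask}:} Let $e$ be the centered stationary Gaussian process with spectral density $|\hat\phi|/\tau$. This density is even and rapidly decreasing, so $e$ is real and has a smooth version. For real weights $u_j$, the Cauchy-Schwarz inequality gives
\[
\Big(\sum_ju_j\phi(t_j)\Big)^2\le\tau\int\Big|\sum_ju_je^{i\omega t_j}\Big|^2|\hat\phi(\omega)|\,d\omega=\tau^2\,\mathrm{Var}\Big(\sum_ju_je(t_j)\Big).
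\]
Thus $\mathrm{Cov}(e(s),e(t))-\phi(s)\phi(t)/\tau^2$ is a covariance function. Consequently $e$ has the law of $G\phi/\tau+e'$, where $e'$ is a Gaussian process independent of $G$. The curve $W_0+\xi\phi+e$ then has the law of $W_0+(\tau\xi+G)\phi/\tau+e'$, and the same holds for $\tilde\xi$. Applying the same random map to two variables cannot increase their total variation distance. \ $\Box$

\end{document}
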